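# Sharp Limits on Testing the General All or None Model Against Markov Models with One Error State

Claude

*Autonomous unpublished manuscript*

Steiner and Greeno proposed a likelihood ratio test of the General All or None model against a four state model. This paper treats all Markov alternatives with one error state and a fixed number $M\ge2$ of success states, using data after the first error. Suppose $n$ success runs are observed and an all or none model with nondegenerate parameters is true. Then twice the log likelihood ratio is asymptotic in probability to $2(M-1)\log\log\log n$. Near such a model, the boundary of detectability is $\tfrac12(M-1)(\log\log\log n)/n$ in squared Hellinger distance between run length distributions. The likelihood ratio test with a growing critical value attains this boundary, and no test improves the constant.

---

The General All or None model [Greeno & Steiner, 1964] has an error state $\mathcal E$, a state $\mathcal S'$ for successes before the last error, and an absorbing state $\mathcal A$:

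$$
P=\begin{array}{c}\mathcal A\\ \mathcal S'\\ \mathcal E\end{array}
\begin{bmatrix}1&0&0\\0&1-w&w\\u&(1-u)(1-v)&(1-u)v\end{bmatrix}.\tag{1}
$$

We assume $0<u,v,w<1$. Steiner and Greeno [1969] gave conditions under which a larger chain reproduces (1) exactly. They also derived a likelihood ratio test against a four state theory, without giving its null distribution. This leaves three questions. How large is such a statistic when (1) is true? How close to (1) can a larger model come and still be detected? Can another test do better? We answer these asymptotically for one error state and any fixed number of success states.

The closest earlier results concern mixtures. Hartigan [1985] showed that a likelihood ratio diverges when the null hypothesis can be left in many nearly independent directions, and our lower bound uses his idea. For two components the rate is $\log\log n$ in the normal case [Bickel & Chernoff, 1993; Liu & Shao, 2004] and the gamma case [Liu, Pasarica, & Shao, 2003]. Hall and Stewart [2005] studied power in the normal case. Divergence has also been shown for hidden Markov chains [Gassiat & Keribin, 2000], mixtures of Markov chains [Fitzpatrick & Stewart, 2022], and nonparametric mixtures [Zhang & Volgushev, 2025].

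Our alternatives are the discrete phase-type distributions of order $M$, for which we know of no earlier rate or detection boundary. They need not be mixtures, since the transition matrix may have complex eigenvalues. The main work is to show that the resulting oscillations do not affect the leading term. This rests on a smoothness inequality for nonnegative matrices (Theorem 3). An example shows that the rate changes if nonnegativity of the matrix is dropped.

## Analysis of Tests for Binary Data

### *Recurrence Analysis*

Consider a chain with stationary transition probabilities, one error state, $M\ge2$ success states, and absorbing learned states. Let $f_J$, $J\ge0$, be the probability that an error is followed by exactly $J$ successes and then another error. Put $f_+=\sum_{J\ge1}f_J$ and $q_j=f_{j+1}/f_+$. Since errors are recurrent events, the likelihood of complete response sequences after the first error is

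$$
(1-f_0-f_+)^{n_\infty}\,f_0^{\,n_0}\,f_+^{\,n}\prod_{j\ge0}q_j^{N_j}.\tag{2}
$$

Here $n_\infty$ counts last errors, $n_0$ counts errors followed at once by an error, $N_j$ counts finite success runs of length $j+1$, and $n=\sum N_j$. Given $n$, the $N_j$ are the counts in an independent sample from $q$. We take $n$ as the sample size.

Delete the success states from which no error can be reached, and condition on a further error. This gives

$$
q_j=aC^jb,\qquad b=(I-C)\mathbf 1,
$$

where $a$ is a probability vector and $C$ is substochastic of order at most $M$. Let $\mathcal P_M$ be the set of probability distributions of this form. Any $q\in\mathcal P_M$ can be combined with any values of $f_0$ and $f_+$.

In (1), $f_0$ and $f_+$ are also free, and $q$ is the geometric distribution $p^\beta_j=(1-\beta)\beta^j$ with $\beta=1-w$. Hence the first three factors of (2) cancel from the likelihood ratio. Twice its logarithm is

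$$
\Lambda_n=2\sup_{q\in\mathcal P_M}\ell(q)-2\sup_{0<\gamma<1}\ell(p^\gamma),\qquad \ell(q)=\sum_jN_j\log q_j .
$$

Fix $M\ge2$ and $0<\beta<1$, and write

$$
p=p^\beta,\quad L=\log\log\log n,\quad H^2(q,q')=\sum_j\Big(\sqrt{q_j}-\sqrt{q'_j}\Big)^2,\quad \Delta(q)=\inf_\gamma H^2(q,p^\gamma).
$$

**Theorem 1.** *Under $p$, $\Lambda_n/L\to2(M-1)$ in probability.*

**Theorem 2.** *(A) Let $0<c<(M-1)/2$. There are finite sets $\mathcal Q_n\subset\mathcal P_M$, on which $nH^2(q,p)$ and $n\Delta(q)$ both equal $(c+o(1))L$ uniformly, such that the average power of any test over $\mathcal Q_n$ exceeds its size at $p$ by at most $o(1)$.*

*(B) Let $c>(M-1)/2$ and $2(M-1)<\tau<4c$. The test that rejects when $\Lambda_n>\tau L$ has size at $p$ tending to zero. Its power tends to one along every sequence $q^{(n)}\in\mathcal P_M$ with $H(q^{(n)},p)\to0$ and $n\Delta(q^{(n)})\ge cL$.*

Thus any fixed critical value rejects a true all or none model with probability tending to one. The growth is very slow ($L<1$ at $n=10^6$), so these limits do not supply numerical critical values.

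Below, $K$ denotes a constant that may change from line to line. It depends only on fixed quantities such as $M$ and $\beta$, and never on $n$ or the entries of a matrix.

### *Matrix Analysis*

**Definition 1.** A sequence $(x_j)_{j\ge0}$ *has roots* $\lambda_1,\dots,\lambda_m$ if it satisfies the difference equation with characteristic polynomial $\prod(z-\lambda_i)$. It is *positive of order $m$* if $x_j=aA^jb$, where $a,A,b$ are nonnegative and $A$ is $m\times m$.

A positive sequence has the eigenvalues of $A$ as roots. Its $j$th term is the sum of the nonnegative weights of all paths of length $j$ through the states of $A$.

For a Laurent polynomial $F(z)=\sum F[k]z^k$, let $\|F\|_1$ and $\|F\|_2$ be the norms of its coefficient sequence. If $z^j(1-F)$ is a polynomial divisible by $\prod(z-\lambda_i)$, every sequence with these roots satisfies

$$
x_j=\sum_kF[k]\,x_{j+k}.\tag{3}
$$

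We will build $F$ from one factor for each root:

$$
F=1-\prod_i(1-F_i)=\sum_iF_i\prod_{i'<i}(1-F_{i'}).\tag{4}
$$

For $T\ge1$, write $\|x\|^2=\sum_{j=0}^T|x_j|^2$ and $\delta_j=1+\min(j,T-j)$. The first lemma is related to known pointwise bounds for exponential sums [see Erdélyi, Musco, & Musco, 2020]. It assigns one scale to each root.

**Lemma 1.** *Let $x$ have roots $\lambda_1,\dots,\lambda_m$. Let $t_i$ be the point of $[1,T]$ nearest to $1/\big|\log|\lambda_i|\big|$, with $t_i=1$ if $\lambda_i=0$ and $t_i=T$ if $|\lambda_i|=1$. Then for $0\le j\le T$,*

$$
|x_j|\le K\|x\|\,V(\delta_j),\qquad V(\delta)=\sum_{i=1}^m\frac{\sqrt{t_i}}{t_i+\delta}.
$$

*Proof.* By continuity, we may assume that no root is zero. Let $I$ be the set of integers in $[-j/m,(T-j)/m]$. It contains $0$ and has at least $T/(2m)$ members. Put

$$
W_i=\sum_{k\in I}|\lambda_i|^{2k},\qquad F_i(z)=W_i^{-1}\sum_{k\in I}\bar\lambda_i^{\,k}z^k .
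$$

Then $F_i(\lambda_i)=1$ and $\|F_i\|_2=W_i^{-1/2}$. The numbers $|\lambda_i|^k$, $k\in I$, form a geometric progression whose largest term is at least one, so $\|F_i\|_1\le2$. The exponents of (4) lie in $[-j,T-j]$. Hence (3) and the Cauchy–Schwarz inequality give

$$
|x_j|\le3^{m-1}\|x\|\sum_iW_i^{-1/2}.
$$

Let $\eta=\big|\log|\lambda_i|\big|$. The largest term of $W_i$ is at least $\exp(2\eta\lfloor(\delta_j-1)/m\rfloor)$, and $W_i$ is at least $t_i/K$ times its largest term. Either $\eta\ge1/t_i$, or $t_i=T$ and $\delta_j/t_i\le2$. In both cases $W_i\ge K^{-1}t_i\exp(\delta_j/(mt_i))$, which proves the lemma. ∎

**Lemma 2.** *Let $A$ be nonnegative of order at most $m$. Let $d=m!$, $k\ge1$, and $\rho,\Gamma>0$.*

*(a) If the spectral radius of $A$ is at most $\rho$, every eigenvalue satisfies $|1-(\lambda/\rho)^d|\le K(1-|\lambda/\rho|^d)$.*

*(b) If every diagonal entry of $A^{dk}$ is at most $\Gamma$, the spectral radius is at most $K^{1/k}\Gamma^{1/(dk)}$.*

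*Here $K$ depends only on $m$.*

*Proof.* (a) Let $\Omega$ be the compact set of $d$th powers of eigenvalues of $m\times m$ substochastic matrices. Each irreducible diagonal block of $A/\rho$ is similar, through its Perron vector, to a substochastic matrix. Thus $(\lambda/\rho)^d\in\Omega$. By the Perron–Frobenius theorem, $\Omega$ meets the unit circle only at $1$.

Every eigenvalue $\nu$ of a nonnegative matrix of order $m'\ge3$ and spectral radius at most one satisfies $\operatorname{Re}\nu+|\operatorname{Im}\nu|\tan(\pi/m')\le1$ [Dmitriev & Dynkin, 1946; Kellogg & Stephens, 1978]. Taking $m'=\max(m,3)$ shows that $|1-\nu|/(1-|\nu|)$ is bounded on $\Omega\setminus\{1\}$ near $1$. It is bounded elsewhere on $\Omega$ by compactness.

(b) Put $B=\Gamma^{-1/d}A^k$. For $1\le i\le m$ and each state $\sigma$, we have $((B^i)_{\sigma\sigma})^{d/i}\le(B^d)_{\sigma\sigma}\le1$. Hence $0\le\operatorname{tr}B^i\le m$. Newton's identities bound the coefficients of the characteristic polynomial of $B$, and therefore its roots. ∎

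**Theorem 3.** *If $h$ is positive of order $m$, $d=m!$, and $j\ge R\ge d$, then*

$$
|h_{j+d}-h_j|\le\frac KR\max_{|i-j|\le R}h_i ,
$$

*where $K$ depends only on $m$.*

*Proof.* We may assume that the maximum is one and that $R\ge4d$. Let $k=\lfloor R/(2d)\rfloor$, so that $R/4\le dk\le R/2$. Put $\Gamma_\sigma=(A^{dk})_{\sigma\sigma}$, and number the states so that $\Gamma_1\le\dots\le\Gamma_m$. Let $h^\sigma_i$ be the total weight of paths of length $i$ whose highest numbered state is $\sigma$. Since $h=\sum h^\sigma$, it suffices to treat one $\sigma$.

Insert a closed path of length $dk$ at the first visit to $\sigma$. Both paths can be recovered from the result, so $\Gamma_\sigma h_i^\sigma\le h_{i+dk}$. With $U=1+\log\max(1,\Gamma_\sigma)$, we obtain

$$
0\le h^\sigma_i\le e^{1-U}\qquad(|i-j|\le R/2).\tag{5}
$$

Let $l=\lfloor R/(4mdU)\rfloor$. If $l=0$, then $e^{1-U}\le K/R$ and we are done. Assume $l\ge1$.

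The sequence $h^\sigma$ is the difference of the sequences generated by the principal submatrices on $\{1,\dots,\sigma\}$ and $\{1,\dots,\sigma-1\}$. It has their eigenvalues as roots, at most $2m$ in all. By Lemma 2(b), both spectral radii are at most $\rho=\exp(KU/R)$.

For a root $\lambda$, write $\lambda^{di}=\rho^{di}(\lambda/\rho)^{di}$, $1\le i\le l$. The first factor is monotone and bounded by $K$. The second is bounded by one and has total variation at most $K$, by Lemma 2(a). Therefore

$$
F_\lambda(z)=\frac1l\sum_{i=1}^l(\lambda/z)^{di}
$$

satisfies $\|F_\lambda\|_1\le K$ and $\|(z^d-1)F_\lambda\|_1\le K/l$. The polynomial $z^{dl}(1-F_\lambda)$ vanishes at $\lambda$.

Form $F$ by (4). Then $(z^d-1)F$ has exponents in $[-R/2,0]$ and $\|(z^d-1)F\|_1\le K/l$. Applying (3) at $j$ and $j+d$, and using (5), gives

$$
|h^\sigma_{j+d}-h^\sigma_j|\le Ke^{-U}/l\le KUe^{-U}/R\le K/R.\qquad∎
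$$

The departure of $q$ from a geometric distribution is a difference of positive sequences, so Theorem 3 does not apply to it directly. The next lemma removes this obstacle.

**Lemma 3.** *Let $s_j=x_j-c\theta^j$, where $x$ is positive of order $M$, $c$ is real, and $0<\theta\le\theta_0<1$. Then $s=h+y$, where $h$ is positive of order $2M$ and*

$$
|y_j|\le Kr^j\max_{i\le K}|s_i| .
$$

*The constants $K$ and $r<1$ depend only on $M$ and $\theta_0$.*

*Proof.* Choose $M+1$ disjoint closed intervals of a common length $3\eta$ inside $(\theta_0,1)$. Let $d=M!$, and choose $k$ so that $K^{1/k}\le1+\eta$ in Lemma 2(b). One of the intervals, say $[\rho,\rho+3\eta]$, contains none of the $M$ numbers $((A^{dk})_{\sigma\sigma})^{1/(dk)}$. Call $\sigma$ *heavy* if its number lies above this interval.

Let $h_j$ be the total weight of paths of length $j$ that visit a heavy state. Recording whether such a visit has occurred shows that $h$ is positive of order $2M$. Inserting closed paths at the first heavy state gives

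$$
h_{j+l}\ge(\rho+3\eta)^lh_j
$$

for every positive multiple $l$ of $dk$.

The sequence $y=s-h$ has as roots $\theta$ and the eigenvalues of the submatrix on the other states. All have modulus at most $\rho+\eta$. Put $Y=\max_{j\le M}|y_j|$. Cauchy's estimate for the generating function of $y$ gives $|y_j|\le K(\rho+2\eta)^jY$. With $S=\max_{j\le M+l}|s_j|$, it follows that

$$
Y\le S+\max_{j\le M}h_j\le S+(\rho+3\eta)^{-l}\big[S+K(\rho+2\eta)^lY\big].
$$

Fix $l$ so that the coefficient of $Y$ on the right is at most $1/2$. Then $Y\le KS$, as required. ∎

## Application of Matrix Analysis to the Likelihood Ratio

### *The Statistic Under the Null Hypothesis*

As in Gassiat [2002], we bound the likelihood through normalized scores. The *score* of $q$ is $s_j=(q_j-p_j)/\sqrt{p_j}$. It has the form required by Lemma 3, with $A=C/\sqrt\beta$ and $\theta=\sqrt\beta$.

Let $G=(G_0,\dots,G_T)$ have independent standard normal coordinates. The supremum of $\langle G,s\rangle$ over a subset of the unit ball exceeds its mean by $x>0$ with probability at most $e^{-x^2/2}$. The same bound holds for falling short of the mean [Boucheron, Lugosi, & Massart, 2013].

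**Lemma 4.** *There is an $\varepsilon_0>0$ with the following property. Let $\mathcal U_T$ consist of the unit vectors $(s_0,\dots,s_T)/\|s\|$ arising from $q\in\mathcal P_M$ with $\max_{j\le M}|q_j-p_j|\le\varepsilon_0$. For $T\ge K$ and $x>0$,*

$$
P\Big(\sup_{s\in\mathcal U_T}\langle G,s\rangle>K+x\Big)\le K(\log T)^{M-1}e^{-x^2/2}.
$$

*Proof.* Pad $C$ to order $M$, and let $\chi(z)=\sum\chi_jz^j$ be its characteristic polynomial. Then $\sum\chi_jq_j=0$ and $\sum|\chi_j|\le2^M$, so $(1-\beta)|\chi(\beta)|\le2^M\varepsilon_0$. For small $\varepsilon_0$, some eigenvalue of $C$ is therefore close to $\beta$ and has modulus at most $\beta^{3/4}$.

Thus two of the $M+1$ roots of $s$ have modulus at most $\beta^{1/4}$, and their scales in Lemma 1 are bounded. Round all scales up to powers of two. This changes $V$ by a bounded factor and leaves at most $K(\log T)^{M-1}$ possible functions $V$.

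Normalize $\|s\|=1$ and let $d=(2M)!$. We claim that, for indices in $[0,T]$,

$$
|s_j|\le KV(\delta_j),\qquad |s_{j+d}-s_j|\le KV(\delta_j)/\delta_j.\tag{6}
$$

The first inequality is Lemma 1, and it implies the second when $\delta_j<2d$. Otherwise use Lemma 3. Since one scale is bounded, $V(\delta)\ge1/(K\delta)$ for $\delta\ge1$, and hence

$$
|y_i|\le Kr^i\le KV(\delta_i)/\delta_i .
$$

For $|i-j|\le R=\lfloor\delta_j/2\rfloor$ we have $\delta_i\ge\delta_j/2$, so $h_i\le|s_i|+|y_i|\le KV(\delta_j)$. Theorem 3 now gives (6).

Fix $V$. The indices with $2^i\le\delta_j<2^{i+1}$ split into at most $2d$ progressions of step $d$, each with at most $2^i$ terms. By (6), the largest absolute value and the total variation of $s$ on each are at most $KV(2^i)$. By Doob's inequality, the largest absolute partial sum of $G$ on each has mean at most $2\cdot2^{i/2}$. Summation by parts gives

$$
E\sup\langle G,s\rangle\le K\sum_{i\ge0}2^{i/2}V(2^i)\le K,
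$$

where the supremum is over vectors in the unit ball satisfying (6). Apply the concentration inequality and sum over the possible $V$. ∎

**Lemma 5.** *Under $p$, $\ \sup_{q\in\mathcal P_M}\ell(q)-\ell(p)\le(M-1+o_P(1))L$.*

*Proof.* Put $\mu_j=np_j$, and let $T$ be the last index with $\mu_T\ge L^2$. Then $\log\log T=L+o(1)$. We have

$$
\ell(q)-\ell(p)=\sum_j\big[N_j\log(q_j/p_j)-n(q_j-p_j)\big].\tag{7}
$$

For every $q$, the $j$th term is at most $D_j=N_j\log(N_j/\mu_j)-N_j+\mu_j\ge0$. If $B$ is binomial $(n-1,p_j)$, Jensen's inequality gives

$$
ED_j=\mu_jE\log\frac{1+B}{\mu_j}\le\mu_j\log(1+1/\mu_j)\le\min(1,\sqrt{\mu_j}).
$$

So the terms with $j>T$ contribute at most $O_P(\log L)$, uniformly in $q$.

The empirical distribution $\hat p$ satisfies $\ell(\hat p)-\ell(p)=\sum D_j=O_P(\log n)$. Pinsker's inequality gives $\ell(q)\le\ell(\hat p)-2n\max_j|q_j-\hat p_j|^2$. Hence, with probability tending to one, every $q$ with $\ell(q)\ge\ell(p)$ meets the condition of Lemma 4.

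Next we compare $Z_j=(N_j-\mu_j)/\sqrt{\mu_j}$, $j\le T$, with a Gaussian vector. Shorten or extend the sample to an independent Poisson size of mean $n$. The new counts $N'_j$ are independent Poisson variables, and

$$
\sum_{j\le T}E(N_j-N_j')^2/\mu_j\le(T+1)/\sqrt n+1 .
$$

A standardized sum of $k$ independent copies of a standardized variable $\xi$ can be coupled to a standard normal variable with mean squared difference at most $KE\xi^4/k$ [Rio, 2009]. Apply this to each $N'_j$, written as a sum of $\lfloor\mu_j\rfloor$ identically distributed Poisson variables. Since $\sum_{j\le T}1/\mu_j\le K/L^2$, we obtain a coupling with $\|Z-G\|=O_P(1)$. Lemma 4 then gives

$$
W:=\max\Big(0,\sup_{s\in\mathcal U_T}\langle Z,s\rangle\Big)\le\sqrt{2(M-1)L}+O_P(1).
$$

The same bound on $\sum1/\mu_j$ gives $\max_{j\le T}|N_j/\mu_j-1|=o_P(1)$. Therefore

$$
\Phi(x):=\sum_{j\le T}\Big[N_j\log\Big(1+\frac{x_j}{\sqrt{\mu_j}}\Big)-\sqrt{\mu_j}\,x_j\Big]=\langle Z,x\rangle-\big(\tfrac12+o_P(1)\big)\|x\|^2,\tag{8}
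$$

uniformly on any set where $\max|x_j|/\sqrt{\mu_j}$ tends uniformly to zero. The ball $\|x\|\le L^{3/4}$ is such a set.

The terms of (7) with $j\le T$ sum to $\Phi(\sqrt n\,s)$. On every ray through $\mathcal U_T$, (8) is at most $(\frac12+o_P(1))W^2$ inside this ball. With probability tending to one, it is negative wherever these rays meet the boundary. Since $\Phi$ is concave and $\Phi(0)=0$, it stays negative beyond the boundary. ∎

### *Power*

**Lemma 6.** *Let $q=q^{(n)}\in\mathcal P_M$ satisfy $H(q,p)\to0$ and $n\Delta\to\infty$, where $\Delta=\Delta(q)$. Under $q$,*

$$
\ell(q)-\sup_\gamma\ell(p^\gamma)\ge(2-o_P(1))\,n\Delta .
$$

*Proof.* Fix $0<\varepsilon<1$. We first show that, for large $n$ and every $\gamma$,

$$
P_q\big(\ell(q)-\ell(p^\gamma)\le(2-\varepsilon)n\Delta\big)\le e^{-nH^2/K},\qquad H=H(q,p^\gamma).\tag{9}
$$

For $0<a\le1/2$, Markov's inequality bounds the left side by $\exp(a(2-\varepsilon)n\Delta-nB_a)$, where

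$$
B_a=\sum_j\big[(1-a)q_j+ap^\gamma_j-q_j^{1-a}(p_j^\gamma)^a\big].
$$

All terms are nonnegative, and $B_{1/2}=H^2/2$. This proves (9) when $H^2\ge4\Delta$.

In the remaining case, $H\to0$ and $\gamma\to\beta$ uniformly. Fix $a$ with $2(1-a)^2>2-\varepsilon/2$. For $y\ge1-a$,

$$
(1-a)y+a-y^{1-a}\ge2a(1-a)^2(\sqrt y-1)^2 .
$$

Indeed, both sides and their derivatives vanish at $1$, and the second derivative is larger on the left. We use this with $y=q_j/p_j^\gamma$.

Consider the excluded indices, where $q_j<(1-a)p^\gamma_j$. Apply Lemma 3 to the score $s$ relative to $p^\gamma$. Because $h\ge0$ and $\max_{i\le K}|s_i|\le KH$, these indices satisfy

$$
a\sqrt{p^\gamma_j}<-s_j\le Kr^jH .
$$

The smallest of them therefore tends to infinity. Their contribution to $H^2$ is at most the sum of their $s_j^2$, which is $o(H^2)$. Thus $B_a\ge a(2-\varepsilon/2)H^2$ for large $n$, and (9) follows.

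It remains to maximize over $\gamma$. With probability tending to one, $(1-\beta)/2\le N_0/n\le1-\beta/2$. Call this event $\mathcal B$. On $\mathcal B$, the maximizer $\hat\gamma$ is at least $\beta/3$.

If $2^{-k}\le1-\gamma\le2^{1-k}$, then $p^\gamma\le2p^{1-2^{-k}}$ termwise. Under $p^{1-2^{-k}}$, the probability of $\mathcal B$ is at most $2^n2^{-kn(1-\beta)/2}$. So the $q$-probability that $\mathcal B$ occurs and $\ell(p^\gamma)\ge\ell(q)-n$ for some $\gamma\ge1-2^{-k_0}$ is at most

$$
(4e)^n\sum_{k>k_0}2^{-kn(1-\beta)/2}.
$$

This tends to zero for a large fixed $k_0$. Since $\Delta\to0$, only the case $\hat\gamma\in[\beta/3,1-2^{-k_0}]$ remains.

Let $\gamma_*$ attain $\Delta$, and consider the points $\gamma_*+k/\sqrt n$, $k$ an integer, in this interval. By Taylor's formula, $\ell(p^{\hat\gamma})$ exceeds the value at the nearest point by at most $K$. At the $k$th point,

$$
2H\ge H(p^\gamma,p^{\gamma_*})\ge|\gamma-\gamma_*|/2,
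$$

so $nH^2\ge\max(n\Delta,k^2/16)$. The sum of the bounds (9) over $k$ tends to zero. ∎

### *Alternatives That No Test Detects*

*Proof of Theorem 2(A).* We use a truncated second moment argument [see Ingster & Suslina, 2003]. Consider the scales $t=L^4,L^8,\dots$ not exceeding $\sqrt{\log n}$. Choose from them $M-1$ disjoint groups of a common size $Q=e^{L-o(L)}$. Put

$$
\psi_t(j)=t^{-1/2}(1-1/t)^{j/2},\qquad I_t=\{j:\ t/L^2\le j<tL^2\}.
$$

The sets $I_t$ are disjoint. Each $\psi_t^2$ sums to one, with mass $O(L^{-2})$ outside $I_t$.

Let $\kappa=2c/(M-1)<1$ and $\alpha=\sqrt{2\kappa L}$. Select one scale from each group, and let $\Psi$ be the sum of the corresponding $\psi_t$. Define

$$
q_j=(1-\varepsilon)p_j+\alpha\sqrt{p_j/n}\;\Psi(j),\tag{10}
$$

where $\varepsilon$ makes the sum one. Since $\psi_t\le L^{-2}$, we have $\sqrt n\,\varepsilon=o(1)$. The distribution (10) is a mixture of $M$ geometric distributions, so it lies in $\mathcal P_M$. Let $\mathcal Q_n$ consist of all selections.

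On the sets $I_t$ we have $p_j=n^{-o(1)}$, so $q_j/p_j\to1$ uniformly there. Elsewhere use $|\sqrt{q_j}-\sqrt{p_j}|\le|q_j-p_j|/\sqrt{p_j}$. In the norm of square summable sequences, this gives

$$
\sqrt n(\sqrt q-\sqrt p)=\alpha\Psi/2+o(\alpha).
$$

Since $\sum\Psi(j)^2\to M-1$, it follows that $nH^2(q,p)=(c+o(1))L$.

The nearest geometric distribution has $\gamma_*-\beta=O(\alpha/\sqrt n)$. Up to $o(\alpha)$, the vector $\sqrt n(\sqrt{p^{\gamma_*}}-\sqrt p)$ is thus an $O(\alpha)$ multiple of the fixed vector $\partial\sqrt{p^\beta}/\partial\beta$. The inner product of this fixed vector with $\Psi$ tends to zero, because $\Psi$ has bounded norm and tends uniformly to zero. Hence also $n\Delta(q)=(c+o(1))L$.

We now show that the average law of the sample over $\mathcal Q_n$ approaches its law under $p$ in total variation. A sample of Poisson size with mean $n'=n+n^{2/3}$ contains at least $n$ observations with probability tending to one. So it suffices to treat independent Poisson counts with means $n'q_j$.

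Change these means by dropping $\varepsilon$ from (10) and restricting each $\psi_t$ to $I_t$. The squared total variation between products of Poisson laws with means $\nu_j$ and $\nu'_j$ is at most $\sum(\sqrt{\nu_j}-\sqrt{\nu'_j})^2$. Here this is at most $K(n\varepsilon^2+\alpha^2/L^2)=o(1)$.

After the change, the likelihood ratio of a selection to the null law is a product of factors $R_t$, one for each selected scale. Each $R_t$ depends only on the counts in $I_t$. Under the null law, the $R_t$ are therefore independent with mean one. When $t$ is selected, the Poisson moment formulas show that $\log R_t$ has mean $(1+o(1))\alpha^2/2=(\kappa+o(1))L$ and variance $O(L)$.

Fix $\kappa<\kappa'<1$. By Chebyshev's inequality, the null expectation of $R_t\mathbf 1\{R_t>e^{\kappa'L}\}$ tends uniformly to zero. The average of $R_t\mathbf 1\{R_t\le e^{\kappa'L}\}$ over a group has null variance at most $e^{\kappa'L}/Q\to0$. So each group average of the $R_t$ tends to one in mean. The likelihood ratio averaged over selections is the product of these $M-1$ independent averages, and it also tends to one in mean. ∎

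*Proof of Theorems 1 and 2(B).* Lemma 5 gives the upper bound in Theorem 1. Lemma 6 applies to every sequence drawn from the sets $\mathcal Q_n$, and hence uniformly over them. Under their average law, therefore,

$$
\max_{q\in\mathcal Q_n}\ell(q)-\sup_\gamma\ell(p^\gamma)\ge(2c-o_P(1))L.\tag{11}
$$

By the total variation result, (11) holds under $p$ as well. Letting $c$ increase to $(M-1)/2$ proves Theorem 1. Theorem 2(B) follows from Theorem 1 and Lemma 6. ∎

Steiner and Greeno compute recurrence probabilities from difference equations. The following example shows that such an equation alone does not give the rate in Theorem 1.

**Example 1.** Replace $\mathcal P_4$ by all probability distributions that have four roots. We show that, under $p$, the statistic is then at least $(\log\log n)/K$ with probability tending to one.

Take $T$, $Z$ and $G$ from Lemma 5, and let $t=\sqrt{\log n}$. For $\varphi$ in a grid of mesh $t^{-1/2}$ in $[1,2]$, put $\xi^\varphi_j=\psi_t(j)\cos\varphi j$. Summing geometric series shows that these vectors have squared norms $\frac12+o(1)$ and mutual inner products $o(1)$, uniformly. By Sudakov's inequality [Boucheron et al., 2013], the mean of $\max_\varphi\langle G,\xi^\varphi\rangle$ is at least $2\alpha$, where now $\alpha=\sqrt{\log t}/K$. By concentration, some $\varphi$ has $\langle G,\xi^\varphi\rangle\ge\alpha$ with probability tending to one. Put

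$$
x_j=\alpha\xi_j^\varphi+\alpha\psi_t(T)\beta^{(T-j)/4},\qquad \tilde q_j=p_j+\sqrt{p_j/n}\;x_j .
$$

For $j\ge T$ we have $x_j\ge0$. For $j\le T$ we have $x_j/\sqrt{\mu_j}\to0$ uniformly, as one sees by treating $j\le T/2$ and $j>T/2$ separately. Thus $\tilde q$ is nonnegative and summable, and has four roots.

Normalize $\tilde q$ to a distribution $q$. Since $\log y\le y-1$, the difference $\ell(q)-\ell(p)$ is at least the right side of (7) evaluated at $\tilde q$. The terms with $j>T$ total at least $-KL\alpha\psi_t(T)=o(1)$. By (8), the others total at least $(\frac34-o_P(1))\alpha^2$. The claim follows because $\sup_\gamma\ell(p^\gamma)-\ell(p)=O_P(1)$.

## Application to Four State Models

The unrestricted four state model of Steiner and Greeno [1969, equation 54] is the case $M=2$. Their test concerns the narrower model of their equation 58, whose notation we use in this section. The transition probabilities to the learned, temporary memory, correct guess, and error states are

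$$
\big(c,\ (1-c)h_1,\ (1-c)(1-h_1)g,\ (1-c)(1-h_1)(1-g)\big)
$$

from temporary memory. From the guess and error states they are the same, with $d,h_2$ in place of $c,h_1$. All parameters lie in $(0,1)$. The quantities

$$
r=(1-c)h_1,\qquad s=(1-d)(1-h_2),\qquad t=(1-c)(1-d)(1-h_1)h_2
$$

range over $0<r,s<1$ and $0<t<(1-r)(1-s)$. Summing over paths gives

$$
\sum_{J\ge0}f_Jz^J=\frac{(1-g)\,[s+(t-rs)z]}{1-(r+sg)z+g(rs-t)z^2}.\tag{12}
$$

Their null hypothesis is $h_1=h_2$, or $t=rs$. Let $\Lambda^*$ be twice the log likelihood ratio for this test, and let the number of independent response sequences tend to infinity.

**Theorem 4.** *Suppose the data follow (1) with $v=w$, so that $f_J=f_0\beta^J$. If $g$ is estimated freely, or is fixed at $g_0=\beta/(\beta+f_0)$, then $\Lambda^*/L\to2$ in probability.*

*Proof.* The true law is a limit of null laws: take $g=g_0$, $s=\beta+f_0$, and $r\to0$. The logarithm of the first three factors of (2) is within $O_P(1)$ of its maximum whenever $(f_0,f_+)$ is within $O(n^{-1/2})$ of its true value. The upper bound therefore follows from Lemma 5.

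Every null law satisfies (1). By (11), the lower bound will follow if each $q\in\mathcal Q_n$ occurs in (12) with $g=g_0$ and with $(f_0,f_+)$ this close to the truth. Such a $q$ equals $(1-\varepsilon)p^\beta+\varepsilon p^\lambda$, where $\varepsilon=o(n^{-1/2})$ and $\lambda\to\sqrt\beta$. Choose $A,B>0$ with

$$
\frac{B\lambda/(1-\lambda)}{A\beta/(1-\beta)}=\frac{\varepsilon}{1-\varepsilon},\qquad \frac A\beta+\frac B\lambda=\frac{f_0}\beta .
$$

Then $A=f_0+O(\varepsilon)$ and $B=O(\varepsilon)$. The recurrence probabilities $A\beta^J+B\lambda^J$ have run length distribution $q$, and their sum is below one for large $n$.

The number $x=(A+B)/(A/\beta+B/\lambda)$ lies between $\beta$ and $\lambda$. Put

$$
g=g_0,\qquad s=x/g,\qquad r=\beta+\lambda-x,\qquad t=(x-\beta)(\lambda-x)/g .
$$

Substitution turns (12) into $A/(1-\beta z)+B/(1-\lambda z)$. Clearly $0<r<1$ and $s,t>0$. At $z=1$, the denominator of (12) minus its numerator is $(1-r)(1-s)-t$. This is positive because the recurrence probabilities sum to less than one. Hence the parameters are admissible. ∎

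The case $g=g_0$ arises when the guessing probability is known and Bower's [1961] one-element model is true. That model is the boundary point $h_1=h_2=0$ of the null hypothesis. Theorem 4 makes no claim when $g$ is known and $h_1=h_2>0$.
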